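# Short proofs of the existence theorem and optimality criterion for a class of convex semi-infinite problems indexed by polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the convex semi-infinite problems studied by Kostyukova, Tchemisova and Kurdina in 2017. Their index sets are polyhedral cones, and their semi-infinite constraints are affine in the decision variables and quadratic in the index, with a fixed quadratic form that is nonnegative on the cone. We deduce both the existence theorem and the optimality criterion for these problems from one elementary proposition, under the original assumptions. One clause of the criterion has to be corrected. The published bound $n+1$ on the number of indices, where $n$ is the dimension of the main variable, holds for one cone but can fail for several. We prove it with $1$ replaced by the rank of a matrix from the problem data.

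**Keywords** Semi-Infinite Programming (SIP), noncompact index set, copositive matrix, optimality criterion, Constraint Qualification (CQ).

**AMS 2010 subject classifications** 90C20, 90C25, 90C34, 90C46.

## 1. Introduction

In Semi-Infinite Programming (SIP), finitely many variables are subject to an infinite family of constraints. The classical theory assumes that this family is indexed by a compact set (see [7]). Without compactness, the active indices may be insufficient to certify optimality, even under the Slater condition.

Kostyukova, Tchemisova and Kurdina [11] studied a class of convex SIP problems which comes from parametric optimization and has polyhedral cones as index sets. They obtained an existence theorem [11, Theorem 1] and an optimality criterion requiring no Constraint Qualification (CQ) [11, Theorem 2]. We know of no proofs of these results other than the original ones.

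The original existence proof uses Eaves' theorem [3] and an asymptotic analysis of minimal-norm solutions and minimal-norm multipliers of nonconvex quadratic programs. The proof of the criterion decomposes the solution set of such a program, and a set of degenerate directions, into polyhedra. It then needs a further minimal-norm argument to construct feasible perturbations. It is written out only for a particular case with one cone [11, Theorem 3].

We replace all these steps by one observation, Proposition 1. Subtracting multiples of finitely many fixed vectors moves every index into a set where the quadratic form is coercive. The existence theorem then follows by inspecting a quadratic polynomial on a ray, and the criterion, in the general case, by separating a point from a convex set. We use no result of [11] and no theorem of quadratic programming.

One clause of [11, Theorem 2], the bound $n+1$ on the number of indices, is false in general. We prove the bound $n+\kappa$, with $\kappa$ the rank defined in Section 2. In the case proved in [11], this gives $n+1$.

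Sections 2 and 3 introduce the problem and its SIP form and state Proposition 1. Section 4 deals with existence and Section 5 with optimality. Section 6 gives the counterexample to the bound $n+1$, and Section 7 concludes. Proposition 1 is proved in the Appendix.

## 2. Problem statement

We keep the setting of [11]. Let $J\ne\emptyset$, $S_*$ and $S$ be finite sets of positive integers with $S_*\cap S=\emptyset$. For $x\in\mathbb R^n$, $t\in\mathbb R^p$ and $j\in J$, put

$$\Omega_0(x)=\tfrac12x^TW_0x+d_0^Tx,\qquad \Omega_j(x)=\tfrac12x^T\bar W_jx+\bar d_j^Tx+\bar r_j,$$

$$u_j(x)=c_j-A_j^Tx,\qquad \Psi_j(x,t)=\tfrac12t^TD_jt+u_j(x)^Tt,$$

and consider the sets

$$Y=\Big\{y\in\mathbb R^{|J|}:\ \sum_{j\in J}g_jy_j=c,\ y\ge0\Big\},\qquad K(j)=\{t\in\mathbb R^p:\ B_jt\le0\},$$

$$\mathcal X=\{x\in\mathbb R^n:\ q_j^Tx+\omega_j=0,\ j\in S_*;\ \ q_j^Tx+\omega_j\le0,\ j\in S\}.$$

Here $g_j,c\in\mathbb R^n$, the other data have compatible sizes, and $W_0,\bar W_j,D_j$ are symmetric. It is assumed throughout that

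1) $Y$ is nonempty and bounded;
2) $\mathcal X$ is nonempty;
3) $W_0$ and all $\bar W_j$ are positive semidefinite, and $t^TD_jt\ge0$ for $t\in K(j)$, $j\in J$.

The problem under study is

$$\min_{x\in\mathcal X}\Big[\Omega_0(x)+\max_{y\in Y}\sum_{j\in J}y_j\Big(\Omega_j(x)-\min_{t\in K(j)}\Psi_j(x,t)\Big)\Big].\tag{1}$$

We write

$$\kappa=\operatorname{rank}(g_j,\ j\in J)\le\min\{n,|J|\},\qquad \Delta K(j)=\{\tau\in K(j):\ \tau^TD_j\tau=0\}.$$

The set of nonnegative combinations of elements of a set $P$ is denoted by $\operatorname{cone}P$, with $\operatorname{cone}\emptyset=\{0\}$. We need the following textbook facts of finite-dimensional convexity [12, Sections 8, 11, 17–19, 22].

- A cone is polyhedral iff it is finitely generated. A bounded polyhedron is the convex hull of its vertices.
- If $a^Tt\le0$ whenever $Bt\le0$, then $a=B^T\mu$ for some $\mu\ge0$ (Farkas).
- In a space of dimension $m$, every element of $\operatorname{cone}P$ is a nonnegative combination of at most $m$ elements of $P$ (Carathéodory). The convex hull of a compact set is compact.
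- A nonempty closed convex set can be strictly separated from any point outside it. If unbounded, it contains a ray starting at any of its points.

## 3. Semi-infinite formulation

Denote the vertices of $Y$ by $y^{(i)}$, $i\in I$, where $0\notin I$, and set $(W_i,d_i,r_i)=\sum_{j\in J}y_j^{(i)}(\bar W_j,\bar d_j,\bar r_j)$. As in [11, (8)], we assume that no coordinate vanishes identically on $Y$:

$$\sum_{i\in I}y_j^{(i)}>0,\quad j\in J.\tag{2}$$

The results of [11] concern the following SIP form of (1):

$$\begin{aligned}\min_{x,\rho,\beta}\quad&\Omega_0(x)+\beta\\ \text{s.t.}\quad&\tfrac12x^TW_ix+d_i^Tx+r_i-\sum_{j\in J}y_j^{(i)}\rho_j\le\beta,\ \ i\in I;\qquad x\in\mathcal X;\\ &\rho_j\le\Psi_j(x,t)\quad\forall t\in K(j),\ j\in J.\end{aligned}\tag{3}$$

Let $\rho_j(x)=\inf_{t\in K(j)}\Psi_j(x,t)$, and let $X$ be the set of $x\in\mathcal X$ for which all $\rho_j(x)$ are finite. A vector $x$ extends to a feasible solution of (3) iff $x\in X$. Since $y^{(i)}\ge0$, the least possible $\beta$ is then obtained with $\rho_j=\rho_j(x)$. It equals

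$$\beta(x)=\max_{y\in Y}\sum_{j\in J}y_j\big(\Omega_j(x)-\rho_j(x)\big),\tag{4}$$

because this maximum is attained at a vertex. Hence a feasible solution $(x,\rho,\beta)$ is optimal iff $\beta=\beta(x)$ and $x$ minimizes $F(x):=\Omega_0(x)+\beta(x)$ on $X$. Following [11], we therefore test only feasible solutions with $\rho_j=\rho_j(x)$ and $\beta=\beta(x)$.

Write the elements of $\mathcal T:=Y\times\prod_{j\in J}K(j)$ as $w=(y,\,t_j,\,j\in J)$. For $x\in X$,

$$F(x)=\sup_{w\in\mathcal T}f(x,w),\qquad f(x,w):=\Omega_0(x)+\sum_{j\in J}y_j\big(\Omega_j(x)-\Psi_j(x,t_j)\big).\tag{5}$$

The function $f$ is a polynomial, convex and at most quadratic in $x$.

**Proposition 1**
*For each $j\in J$, there are a finite, possibly empty, set $Z_j\subset\Delta K(j)$ of unit vectors and a number $R_j>0$ with the following property. If $x\in\mathbb R^n$ satisfies $u_j(x)^T\tau\ge0$ for all $\tau\in Z_j$, then $\Psi_j(x,\cdot)$ attains its minimum over $K(j)$ at some $t$ with $\|t\|\le R_j\|u_j(x)\|$.*

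This is a quantitative form, for cones, of the theorems of Frank and Wolfe [4] and Eaves [3]; for related stability results, see Klatte [9]. The proof in the Appendix does not depend on these works.

For $\tau\in\Delta K(j)$ and $s\ge0$, we have $\Psi_j(x,s\tau)=s\,u_j(x)^T\tau$. So finiteness of $\rho_j(x)$ forces $u_j(x)^T\tau\ge0$. Together with Proposition 1, this gives

$$\begin{aligned}X&=\{x\in\mathcal X:\ u_j(x)^T\tau\ge0\ \ \forall\tau\in\Delta K(j),\ j\in J\}\\&=\{x\in\mathcal X:\ u_j(x)^T\tau\ge0\ \ \forall\tau\in Z_j,\ j\in J\}.\end{aligned}\tag{6}$$

In particular, $X$ is a polyhedron.

## 4. On solvability of problem (3)

### 4.1. The existence theorem

Let $\Delta X$ be the set of vectors $h\in\mathbb R^n$ such that

$$q_j^Th=0,\ j\in S_*;\qquad q_j^Th\le0,\ j\in S;\qquad W_ih=0,\ i\in I\cup\{0\},$$

and such that, for each $j\in J$, $A_j^Th=B_j^T\mu(j)$ with some $\mu(j)\ge0$.

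**Theorem 1** ([11, Theorem 1])
*Under assumptions 1)–3) and (2), problem (3) has an optimal solution provided that*

*(A) some $\bar x\in\mathcal X$ satisfies $u_j(\bar x)^T\tau\ge0$ for all $\tau\in\Delta K(j)$, $j\in J$;*

*(B) $d_0^Th+\max_{i\in I}d_i^Th>0$ for all $h\in\Delta X\setminus\{0\}$.*

**Proof.** By (A) and (6), $\bar x\in X$. By (5), $F$ is convex and lower semicontinuous on the polyhedron $X$. Thus $\{x\in X:F(x)\le F(\bar x)\}$ is closed and convex, and it suffices to show that it is bounded.

Otherwise it contains a ray $\bar x+sh$, $s\ge0$, with $h\ne0$. For every $w\in\mathcal T$, the convex quadratic polynomial $s\mapsto f(\bar x+sh,w)$ is then bounded above on $[0,\infty)$. Hence its coefficient of $s^2$ is zero and its coefficient of $s$ is nonpositive. Take $y=y^{(i)}$, $i\in I$. The first conclusion reads $h^T(W_0+W_i)h=0$, so $W_0h=W_ih=0$. The second one now reads

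$$(d_0+d_i)^Th+\sum_{j\in J}y_j^{(i)}h^TA_jt_j\le0\qquad\forall t_j\in K(j),\ j\in J.\tag{7}$$

Given $j$, use (2) to choose $i$ with $y_j^{(i)}>0$. Scaling $t_j$ in (7) shows that $h^TA_jt\le0$ on $K(j)$. By Farkas' lemma, $A_j^Th=B_j^T\mu(j)$ with $\mu(j)\ge0$. The conditions on $q_j^Th$ hold because the ray lies in $\mathcal X$. Thus $h\in\Delta X\setminus\{0\}$, and (7) with all $t_j=0$ contradicts (B). $\square$

### 4.2. The inequality in (B) must be strict

In [11, Section 4.2], it is conjectured, with reservations, that "$>$" in (B) can be replaced by "$\ge$". The familiar example of a convex function decreasing along a parabola (cf. [12, Section 27]) can be adapted to disprove this.

Let $n=2$, $\mathcal X=\mathbb R^2$, $J=\{1,2\}$, $Y=\{y\ge0:y_1+y_2=1\}$, and

$$\Psi_1=\Psi_2=0,\qquad\Omega_0(x)=x_1,\qquad\Omega_1(x)=0,\qquad\Omega_2(x)=x_1^2-x_2.$$

Condition (A) holds. On $\Delta X=\{h:h_1=0\}$, we have $d_0^Th+\max_id_i^Th=\max\{0,-h_2\}\ge0$. But $F(x)=x_1+\max\{0,x_1^2-x_2\}$ has no minimum, since $F(-s,s^2)=-s$.

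## 5. Optimality criterion for problem (3)

For noncompact index sets, multiplier rules are usually derived under a closedness assumption, such as the Farkas–Minkowski CQ [5]. It may fail for (3), as shown in [11, Section 6]. The general formulas for the subdifferential of a supremum in [1, 6] involve almost active indices and closures, so they do not directly give a finite system.

The closest precedent for our reduction is in the work of Kostyukova and Tchemisova on copositive matrices [10, Theorem 1]. There, finitely many linear inequalities replace the constraints near a given finite set of zeros and its convex hull. Here, the inequalities (6) replace, locally, the constraints with large indices. After this reduction, we use the classical compactness argument of Danskin [2], which we write out.

For $x\in X$ and $j\in J$, put

$$K_a(j,x)=\{t\in K(j):\ \Psi_j(x,t)=\rho_j(x)\},$$

$$\Delta K(j,x)=\{\tau\in\Delta K(j):\ u_j(x)^T\tau=0,\ \|\tau\|=1\}.$$

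**Theorem 2** ([11, Theorem 2], with the bound corrected)
*Assume 1)–3). Let $x^0\in X$, $\rho_j^0=\rho_j(x^0)$, $j\in J$, and $\beta^0=\beta(x^0)$. Then $(x^0,\rho^0,\beta^0)$ solves (3) iff there are integers $p_j,l_j\ge0$, vectors*

$$t_{kj}\in K_a(j,x^0),\ k=1,\dots,p_j;\qquad\tau_{kj}\in\Delta K(j,x^0),\ k=1,\dots,l_j;\qquad j\in J,$$

*and numbers $\lambda_i,y_{kj},\mu_{kj},\eta_j$ satisfying*

$$\begin{gathered}\lambda_i\ge0,\quad\lambda_i\Big(\tfrac12x^{0T}W_ix^0+d_i^Tx^0+r_i-\sum_{j\in J}y_j^{(i)}\rho_j^0-\beta^0\Big)=0,\quad i\in I;\\ \sum_{i\in I}\lambda_i=1;\qquad\sum_{k=1}^{p_j}y_{kj}=\sum_{i\in I}\lambda_iy_j^{(i)},\quad j\in J;\end{gathered}\tag{8}$$

$$y_{kj}\ge0,\ \ \mu_{kj}\ge0\ \text{ for all }k,j;\qquad\eta_j\ge0,\ \ \eta_j(q_j^Tx^0+\omega_j)=0,\ \ j\in S;\tag{9}$$

$$W_0x^0+d_0+\sum_{i\in I}\lambda_i(W_ix^0+d_i)+\sum_{j\in J}A_j\Big(\sum_{k=1}^{p_j}y_{kj}t_{kj}+\sum_{k=1}^{l_j}\mu_{kj}\tau_{kj}\Big)+\sum_{j\in S\cup S_*}\eta_jq_j=0.\tag{10}$$

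*In this case, they can be chosen so that $\tau_{kj}\in Z_j$ and*

$$\sum_{j\in J}(p_j+l_j)\le n+\kappa.\tag{11}$$

Before the proof, we eliminate the numbers $\lambda_i$. Let $Y^0$ be the set of maximizers in (4) for $x=x^0$. It is the convex hull of those $y^{(i)}$ whose constraint in (3) is active. Put $y_j^*=\sum_ky_{kj}$. Then numbers $\lambda_i$ satisfying (8) exist iff $y^*\in Y^0$. For any such numbers, $\sum_i\lambda_i(W_ix^0+d_i)=\sum_jy_j^*\nabla\Omega_j(x^0)$, so (10) becomes

$$\nabla\Omega_0(x^0)+\sum_{j,k}y_{kj}\big(\nabla\Omega_j(x^0)+A_jt_{kj}\big)+\sum_{j,k}\mu_{kj}A_j\tau_{kj}+\sum_{j\in S\cup S_*}\eta_jq_j=0.\tag{12}$$

Thus (8)–(10) amount to (9), (12) and $y^*\in Y^0$.

**Proof of Theorem 2.**

*Necessity.* Let $x^0$ minimize $F$ on $X$. By Proposition 1 and (6), there is a number $R$ such that each $K_a(j,x)$ contains a point of norm at most $R$ whenever $x\in X$ and $\|x-x^0\|\le1$. For these $x$,

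$$F(x)=\max_{w\in T}f(x,w),\qquad T:=\{w\in\mathcal T:\ \|t_j\|\le R,\ j\in J\},$$

and $T$ is compact. Put

$$T^0=\{w\in T:\ f(x^0,w)=F(x^0)\},\qquad M=\operatorname{conv}\{\nabla_xf(x^0,w):\ w\in T^0\}.$$

Let $N$ be the cone generated by the outer normals of the constraints in the second line of (6) that are active at $x^0$. These normals are $\pm q_j$ for $j\in S_*$, $q_j$ for active $j\in S$, and $A_j\tau$ for $\tau\in Z_j\cap\Delta K(j,x^0)$, $j\in J$. Since $M$ is compact and $N$ is finitely generated, the convex set $M+N$ is closed.

We claim that $0\in M+N$. Otherwise, separation gives $h$ with $h^Tv<0$ for $v\in M$ and $h^Tv\le0$ for $v\in N$. By the latter inequalities, $x^s:=x^0+sh\in X$ for small $s>0$. Choose $w^s\in T$ with $f(x^s,w^s)=F(x^s)$. Convexity and optimality give

$$s\,h^T\nabla_xf(x^s,w^s)\ \ge\ f(x^s,w^s)-f(x^0,w^s)\ \ge\ f(x^s,w^s)-F(x^0)\ \ge\ 0.$$

A limit point $w\in T$ of $w^s$, as $s\downarrow0$, therefore satisfies $f(x^0,w)\ge F(x^0)$ and $h^T\nabla_xf(x^0,w)\ge0$. The first inequality means that $w\in T^0$, so the second contradicts the choice of $h$. The claim follows.

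Hence there are finitely many points $w^k=(y^k,\,t_{kj},\,j\in J)\in T^0$ and weights $\alpha_k>0$ with sum $1$ such that

$$-\sum_k\alpha_k\nabla_xf(x^0,w^k)\in N.\tag{13}$$

Both inequalities in

$$f(x^0,w^k)\le\Omega_0(x^0)+\sum_{j\in J}y_j^k\big(\Omega_j(x^0)-\rho_j^0\big)\le F(x^0)$$

are equalities. So $y^k\in Y^0$, and $t_{kj}\in K_a(j,x^0)$ whenever $y_j^k>0$. Set $y_{kj}=\alpha_ky_j^k$ and discard the pairs $(k,j)$ with $y_{kj}=0$. Then $y^*=\sum_k\alpha_ky^k\in Y^0$. Writing (13) in terms of the generators of $N$ gives (9) and (12), with $\tau_{kj}\in Z_j$.

*The bound.* The vector

$$\sum_{j,k}y_{kj}\begin{pmatrix}\nabla\Omega_j(x^0)+A_jt_{kj}\\ g_j\end{pmatrix}+\sum_{j,k}\mu_{kj}\begin{pmatrix}A_j\tau_{kj}\\0\end{pmatrix}$$

is a nonnegative combination of columns from the $(n+\kappa)$-dimensional space $\mathbb R^n\times\operatorname{span}\{g_j,\ j\in J\}$. By Carathéodory's theorem, it is also a nonnegative combination of at most $n+\kappa$ of these columns. Let $\tilde y$ be the counterpart of $y^*$ for the new coefficients. The upper block shows that (12) is preserved, and the lower block that $\tilde y\in Y$.

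Since zero terms were discarded, $y_j^*=0$ implies $\tilde y_j=0$. Hence $y^*+\varepsilon(y^*-\tilde y)\in Y$ for small $\varepsilon>0$. As $y^*$ maximizes the linear function in (4), this forces $\tilde y\in Y^0$. Thus (11) can be achieved.

*Sufficiency.* Suppose that (9) and (12) hold and $y^*\in Y^0$. The function

$$L(x)=\Omega_0(x)+\sum_{j,k}y_{kj}\big(\Omega_j(x)-\Psi_j(x,t_{kj})\big)-\sum_{j,k}\mu_{kj}u_j(x)^T\tau_{kj}+\sum_{j\in S\cup S_*}\eta_j(q_j^Tx+\omega_j)$$

is convex, and $\nabla L(x^0)=0$ by (12). For $x\in X$, relations (4), (6) and (9) give

$$L(x)\le\Omega_0(x)+\sum_{j\in J}y_j^*\big(\Omega_j(x)-\rho_j(x)\big)\le F(x),$$

with equalities at $x=x^0$. Therefore $F(x)\ge L(x)\ge L(x^0)=F(x^0)$ on $X$. $\square$

**Observation.** If $|J|=1$, then $\kappa\le1$, and (11) gives the bound $n+1$. So Theorem 2 contains [11, Theorem 3] with its original bound. It also shows that the vectors $\tau_{kj}$ can be taken from finite sets depending only on $D_j$ and $K(j)$.

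## 6. Example

We show that $n+\kappa$ in (11) cannot be replaced by $n+1$. Let $n\ge2$, $J=\{1,\dots,n\}$, $c=(1,\dots,1)^T$, and let $g_j=e_j$ be the standard basis vectors. Then $Y=\{c\}$ and $\kappa=n$. Take $\mathcal X=\mathbb R^n$, $\Omega_0=0$ and, for $j\in J$,

$$\Omega_j=0,\qquad K(j)=\mathbb R^2_+,\qquad D_j=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad c_j=-\begin{pmatrix}1\\1\end{pmatrix},\qquad A_j=(e_j,\,-e_j).$$

All standing assumptions of this paper and of [11] hold. At $x^0=0$, for $t=(a,b)^T\ge0$,

$$\Psi_j(0,t)=\tfrac12(a+b-1)^2+ab-\tfrac12.$$

Hence $K_a(j,0)=\{(1,0)^T,(0,1)^T\}$. Also $\Delta K(j)=\{0\}$, so $\Delta K(j,0)=\emptyset$.

For each $j$, condition (8) says that the weights of the two points of $K_a(j,0)$ add up to $1$. The $j$-th coordinate of (10) says that these weights are equal. Thus (8)–(10) hold exactly when each of the two points has total weight $1/2$, for every $j$. By Theorem 2, $x^0=0$ is optimal, while every solution of (8)–(10) has

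$$\sum_{j\in J}(p_j+l_j)\ge2n=n+\kappa>n+1.$$

## 7. Conclusion

Under assumptions 1)–3), problem (3) amounts, near any point of $X$, to minimizing the maximum of a compact family of convex quadratic functions over a polyhedron. This explains why its optimality criterion needs no CQ. It also identifies the additional terms $A_j\tau_{kj}$ found in [11]: they are ordinary normals to that polyhedron.

## Appendix

The proof below combines two known devices. The inequality $t^TD\tau\ge0$ is [11, (25)], and it is used in [11] to shorten indices along a limiting direction. Subtracting a zero of the quadratic form until a coefficient vanishes is familiar from the study of minimal zeros of copositive matrices (see [8] and the proof of [10, Theorem 2]). We fix the vectors to be subtracted in advance, which makes the estimate uniform in $x$.

**Proof of Proposition 1.** We omit the index $j$. Write $K=\operatorname{cone}E$ with $E$ finite. Call a subset $P\subset E$ *singular* if $\operatorname{cone}P$ contains a unit vector from $\Delta K$. For each singular $P$, fix one such vector $\tau_P$, and let $Z$ be the set of these vectors.

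Let $C$ be the union of the sets $\operatorname{cone}P$ over all nonsingular $P$, including $P=\emptyset$. It is a closed, possibly nonconvex, cone, and $t^TDt>0$ on $C\setminus\{0\}$. By compactness of the unit sphere, there is $\gamma>0$ with

$$t^TDt\ge\gamma\|t\|^2\qquad\forall t\in C.\tag{14}$$

Now let $u=u(x)$ satisfy $u^T\tau\ge0$ for all $\tau\in Z$, and write $\Psi(t)=\Psi(x,t)$. For $t\in K$, $\tau\in Z$ and all $s\ge0$,

$$0\le(t+s\tau)^TD(t+s\tau)=t^TDt+2s\,t^TD\tau.$$

Hence $t^TD\tau\ge0$, and

$$\Psi(t+s\tau)=\Psi(t)+s\,(t^TD\tau+u^T\tau)\ge\Psi(t).\tag{15}$$

Suppose that $t\in\operatorname{cone}P$ with $P$ singular. Write $t=\sum_{e\in P}a_ee$ and $\tau_P=\sum_{e\in P}b_ee$ with $a_e,b_e\ge0$, and put $s=\min\{a_e/b_e:\ b_e>0\}$. Then $t'=t-s\tau_P$ lies in the cone generated by a proper subset of $P$, and $\Psi(t')\le\Psi(t)$ by (15). Starting from any $t\in K$ and $P=E$, we reach a point of $C$ in at most $|E|$ such steps. Thus $\inf_K\Psi=\inf_C\Psi$.

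By (14), $\Psi(t)>0=\Psi(0)$ whenever $t\in C$ and $\|t\|>2\|u\|/\gamma$. The infimum is therefore attained on the compact set $\{t\in C:\ \|t\|\le2\|u\|/\gamma\}$, and we may take $R=2/\gamma$. $\square$
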